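\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\labelindent\relax
\usepackage[inline]{enumitem}
\usepackage{cite}

\newcommand{\NX}{{n_{\mathrm{x}}}}
\newcommand{\NY}{{n_{\mathrm{y}}}}
\newcommand{\NU}{{n_{\mathrm{u}}}}
\newcommand{\NP}{{n_{\mathrm{p}}}}
\newcommand{\NW}{{n_{\mathrm{w}}}}
\newcommand{\sR}{\mathbb{R}}
\newcommand{\sX}{\mathbb{X}}
\newcommand{\expct}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Se}{\Sigma_{\mathrm{e}}}
\newcommand{\Mod}{\mathcal{X}}
\newcommand{\Sys}{\mathcal{T}}
\newcommand{\hank}{\mathcal{M}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
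\newtheorem{dfn}[thm]{Definition}

\title{\LARGE \bf Model Size and False Local Minima in Prediction Error\\
Identification of LPV Systems with I.I.D. Input and Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear parameter-varying (LPV) state-space (SS) models can be identified through a moving average model with exogenous inputs (MAX). This model has a well-behaved prediction error loss, but about $d^n$ parameters, where $n$ is its order and $d-1$ is the scheduling dimension. In this paper, we determine how far this number can be reduced if the model structure has to tolerate a small amount of undermodelling. We consider the asymptotic $\ell_2$ loss with i.i.d. input and scheduling signals. For every smooth structure with $m$ parameters that contains the trivial predictor, we construct a system at relative distance $O(m\,d^{-n/2})$ from an $n$-state LPV-SS system for which an almost trivial predictor is a local minimum. Conversely, we factorize one Hankel block of the norm-constrained LPV-MAX model, noise model included, which leaves $r\,d^{n/2}$ parameters up to a polynomial factor. Near any truncated $r$-state system with a stable inverse noise filter, every local minimum that is no worse than the trivial predictor then has an error of at most a polynomial multiple of the undermodelling. Hence, for $r=n$ and up to polynomial factors, $d^{n/2}$ parameters are necessary and sufficient to exclude false local minima in this sense. To exclude false stationary points, $d^n$ parameters are necessary and sufficient.
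\end{abstract}

\section{Introduction}

Much of the work on identification of \textit{linear parameter-varying state-space} (LPV-SS) models concerns the innovation form
\begin{subequations}\label{eq:SS}
\begin{align}
qx&=\mathcal{A}(p)x+\mathcal{B}(p)u+\mathcal{K}(p)e,\\
y&=\mathcal{C}(p)x+e,
\end{align}
\end{subequations}
with state $x(t)\in\sR^{\NX}$, input $u(t)\in\sR^{\NU}$, output and innovation $y(t),e(t)\in\sR^{\NY}$, scheduling signal $p(t)\in\sR^{\NP}$, and forward shift $q$.\footnote{A direct feedthrough term is covered by advancing $u$ by one sample, which adds $\NU$ states and one lag.} The matrix functions are affine, e.g., $\mathcal{A}(p)=A_0+\sum_iA_ip_i$. Throughout, $d=1+\NP\geq2$.

The optimization based methods for~\eqref{eq:SS} can be ordered by their number of unknowns:
\begin{enumerate*}[label=\roman*)]
\item predictor based subspace schemes solve a convex problem, whose size for a window of length $n$ is up to $d^{2n}$~\cite{Wingerden2009,Cox2016};
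\item Cox and T\'oth~\cite{Cox2016} apply \textit{prediction error minimization} (PEM) to a \textit{moving average with exogenous inputs} (MAX) model with about $d^n$ parameters, see also~\cite{Cox2021}; and
\item direct PEM~\cite{Cox2018} and tensor regression~\cite{Gunes2017} use polynomially many parameters, at the price of a nonconvex search that may end in a local minimum.
\end{enumerate*}
The second approach is nonconvex as well. However, \cite{Cox2016} states, with a proof outline, that its asymptotic loss has a single stationary point under white scheduling, which extends the \textit{linear time invariant} (LTI) result of~\cite{Stoica1982}. Thus one square root can be gained over the convex schemes without creating false minima. This raises the question of how much more can be gained.

Several lines of work are close to this question. For LTI systems with known state and output matrices, the prediction error loss has been analysed as a function of the Kalman gain~\cite{Talebi2023,Belabbas2025,Simpson2026}. The factorization of the gradient into a Gramian and a cross-covariance, and the use of the latter as a descent direction, appear in~\cite{Belabbas2025,Simpson2026}, and we use an LPV version of both. Overestimating the rank is known to remove false minima of factorized problems if the objective is strongly convex, at least on low-rank matrices~\cite{Ha2018,Zhang2022}. We borrow the second-order estimate of~\cite{Ha2018}, but these guarantees do not apply here, since the loss is not convex in the noise model. On the negative side, false second-order stationary points are known for specific matrix and tensor factorizations~\cite{Waldspurger2020,Levin2022}. Our lower bound combines the dimension count for second-order osculating spaces behind Kuiper's theorem on tight immersions~\cite{Kuiper1970} with a standard averaging argument, e.g.,~\cite{Hsu2025}. We are not aware of an earlier lower bound for arbitrary smooth LPV model structures, or of a guarantee for an LPV structure with a noise model that has $d^{n/2+o(n)}$ parameters.

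In this paper, we show that exactly one more square root can be gained. The statement concerns the asymptotic loss with i.i.d. signals, truncated systems with $n$ states, and structures that tolerate undermodelling. Such tolerance is needed already because the impulse response of~\eqref{eq:SS} is truncated. Section~\ref{sec:IIR} introduces the impulse response and the loss. Section~\ref{sec:ident} defines the required property and proves the lower bound (Theorems~\ref{thm:trap} and~\ref{thm:lower}) and the matching upper bounds (Theorems~\ref{thm:full} and~\ref{thm:fact}). The bounds also show that the size of the LPV-MAX model is optimal, up to polynomial factors, if false stationary points must be excluded. Section~\ref{sec:example} gives two examples, and Section~\ref{sec:conclusion} concludes.

\section{Impulse Response Representation}\label{sec:IIR}

The following assumptions hold in the whole paper:
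\begin{enumerate}[label=\bfseries A\arabic*,ref=A\arabic*]
\item\label{ass:p} The signal $p$ is i.i.d., with finite fourth moments and nonsingular covariance.
\item\label{ass:w} The signals $u$ and $e$ are zero-mean i.i.d. with nonsingular covariances, and $u$, $e$, $p$ are mutually independent.
\end{enumerate}
Let $\phi(t)=[\,1~~p^\top(t)\,]^\top$, with entries $\phi_0,\ldots,\phi_\NP$. After an affine change of $p$, we have $\expct\{\phi\phi^\top\}=I$. Put $\mu=(\expct\|\phi\|^4)^{1/2}\geq1$. Let $w=[\,u^\top~e^\top]^\top\in\sR^{\NW}$ have covariance $\Sigma$, with extreme eigenvalues $\lmin,\lmax$ and $\chi=\lmax/\lmin$. The covariance of $e$ is $\Se$, and $J=[\,0~~I\,]^\top$ is such that $e=J^\top w$.

By a \emph{filter} we mean a formal series $F=\sum_{k\geq0}F_kq^{-k}$, where $F_0$ is a constant matrix and, for $k\geq1$, $F_k$ is a square integrable matrix function of $p(t),\ldots,p(t-k)$ that is affine in $p(t)$ and affine in $p(t-k)$. With $|F_k|^2=\expct\|F_k\|_{\mathrm F}^2$, define
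\[
\|F\|_1=\sum_k|F_k|,\qquad \|F\|_2^2=\sum_k|F_k|^2 ,
\]
and
\[
\langle F,G\rangle_\Sigma=\sum_k\expct\,\Tr(F_k\Sigma G_k^\top)=\expct\{(Fw)^\top Gw\},
\]
with norm $\|\cdot\|_\Sigma$. Filters are multiplied by composition, so $(FG)_k(t)=\sum_iF_i(t)G_{k-i}(t-i)$.

\begin{lem}\label{lem:young}
The product of two filters is a filter, and
\begin{gather*}
\|FG\|_1\leq\mu\|F\|_1\|G\|_1,\quad |(FG)_k|\leq\mu\|F\|_2\|G\|_2,\\
\|FG\|_2\leq\mu\min\{\|F\|_1\|G\|_2,\ \|F\|_2\|G\|_1\}.
\end{gather*}
\end{lem}
\begin{proof}
For $i,j\geq1$, write $F_i(t)=\sum_l\phi_l(t-i)X_l$ and $G_j(t-i)=\sum_l\phi_l(t-i)Y_l$, where the $X_l$ depend on samples after $t-i$ and the $Y_l$ on samples before $t-i$. Then
\[
\|F_iG_j\|_{\mathrm F}^2\leq\|\phi(t-i)\|^4\sum_l\|X_l\|_{\mathrm F}^2\sum_l\|Y_l\|_{\mathrm F}^2 .
\]
The three factors are independent, with means $\mu^2$, $|F_i|^2$, and $|G_j|^2$. Hence $|F_iG_j|\leq\mu|F_i||G_j|$, which is also true if $i=0$ or $j=0$. The product is affine in its first and last sample. The bounds now follow from Young's convolution inequality.
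\end{proof}

Let $\Mod$ be the Banach space of strictly causal $\NY\times\NW$ filters $\Theta$ with $\|\Theta\|_1<\infty$. Each $\Theta\in\Mod$ defines the model $y=e+\Theta w$, with noise filter and formal inverse
\[
H(\Theta)=I+\Theta J,\qquad \Gamma(\Theta)=H(\Theta)^{-1}.
\]
The argument is omitted when it is $\Theta$. We call $\Theta$ \emph{stable} if $\|\Gamma\|_1<\infty$. By Lemma~\ref{lem:young} and the Neumann series, the stable models form an open set that contains $0$, and $\Gamma$ is analytic on it.

For a string $\eta=\eta_0\cdots\eta_k$ of $\#(\eta)=k+1$ characters from $\{0,\ldots,\NP\}$, let $\phi_\eta(t)=\prod_{i=0}^k\phi_{\eta_i}(t-i)$. The LPV-MAX models of order $n$ form the subspace $\Mod_n$ of filters
\begin{equation}\label{eq:MAX}
\Theta=\sum_{k=1}^n\ \sum_{\#(\eta)=k+1}\theta_\eta\,\phi_\eta\,q^{-k}.
\end{equation}
On $\Mod_n$, $\|\cdot\|_2$ is the Euclidean norm of the \emph{sub-Markov parameters} $\theta_\eta\in\sR^{\NY\times\NW}$. The impulse response of~\eqref{eq:SS}, truncated at lag $n$, is~\eqref{eq:MAX} with
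\begin{equation}\label{eq:subMarkov}
\theta_\eta=C_{\eta_0}A_{\eta_1}\cdots A_{\eta_{k-1}}[\,B_{\eta_k}~~K_{\eta_k}].
\end{equation}

Let the data be generated by $\Theta_0\in\Mod$. The prediction error of the model $\Theta$ solves $y=\varepsilon+\Theta\,[\,u^\top~\varepsilon^\top]^\top$. Hence $\varepsilon=e+Fw$ and $[\,u^\top~\varepsilon^\top]^\top=Gw$, where
\begin{equation}\label{eq:FG}
F=\Gamma\,(\Theta_0-\Theta),\qquad G=I+JF .
\end{equation}
The asymptotic $\ell_2$ loss $\expct\|\varepsilon\|^2$ is
\begin{equation}\label{eq:loss}
V(\Theta;\Theta_0)=\Tr(\Se)+\|F\|_\Sigma^2\in(0,\infty].
\end{equation}
At a stable $\Theta$, the first two derivatives of $F$ in a direction $\Delta\in\Mod$ are $-PG$ and $2PJPG$, with $P=\Gamma\Delta$. Therefore,
\begin{subequations}\label{eq:der}
\begin{align}
DV[\Delta]&=-2\langle F,PG\rangle_\Sigma,\label{eq:der1}\\
D^2V[\Delta,\Delta]&=2\|PG\|_\Sigma^2+4\langle F,PJPG\rangle_\Sigma.\label{eq:der2}
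\end{align}
\end{subequations}

\section{Identification with Reduced Model Structures}\label{sec:ident}

\subsection{Problem setting}

A \emph{model structure} with $m$ parameters consists of a radius $R\in(0,\infty]$ and a $C^2$ map $\vartheta\mapsto\Theta(\vartheta)$ from an open subset of $\sR^m$ into $\Mod$, such that $\Theta(\vartheta_0)=0$ for some $\vartheta_0$. The map may be nonlinear, redundant, and singular. Near the trivial predictor $\Theta=0$, this covers the LPV-MAX model, the model~\eqref{eq:SS}, the auto-regressive predictor form of~\eqref{eq:SS} with free coefficients, and any smooth parametrization of these that contains $0$. The PEM problem is
\begin{equation}\label{eq:PEM}
\min_\vartheta\ V(\Theta(\vartheta);\Theta_0)\quad\text{s.t.}\quad\|\Theta(\vartheta)\|_2\leq R .
\end{equation}
Its \emph{stationary points} are its Karush-Kuhn-Tucker points. A feasible $\vartheta$ is \emph{acceptable} if $V(\Theta(\vartheta);\Theta_0)\leq V(0;\Theta_0)$. A descent method started at the trivial predictor only visits acceptable points.

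For integers $n,r\geq1$ and for $\kappa\geq1$, let $\Sys(n,r,\kappa)$ be the set of $\Theta_1\in\Mod_n$ that are of the form~\eqref{eq:subMarkov} with $\NX\leq r$ and satisfy
\[
\|\Theta_1\|_1\leq\kappa,\qquad\|\Gamma(\Theta_1)-I\|_1\leq\kappa .
\]

\begin{dfn}\label{dfn:reliable}
Let $\gamma\geq1$. A structure is \emph{$\gamma$-reliable} for $\Sys(n,r,\kappa)$ if, for all $\Theta_1\in\Sys(n,r,\kappa)$ and $\Theta_0\in\Mod$ with $\delta=\|\Theta_0-\Theta_1\|_1\leq1/\gamma$, every acceptable local minimizer of~\eqref{eq:PEM} satisfies
\begin{equation}\label{eq:reliable}
\|\Theta(\vartheta)-\Theta_0\|_2\leq\gamma\delta .
\end{equation}
It is \emph{strongly $\gamma$-reliable} if~\eqref{eq:reliable} also holds at every acceptable stationary point. \hfill$\square$
\end{dfn}

For $\delta=0$, this says that the true system is the only acceptable local minimum or stationary point. For $\delta>0$, it says that undermodelling is amplified by a factor of at most $\gamma$.

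\subsection{False local minima of small structures}

Call $\vartheta$ \emph{regular} if the rank of the derivative of $\Theta(\cdot)$ is constant near $\vartheta$. Regular points are dense, because a point of maximal rank in any open set is regular.

Fix a rank-one matrix $S\in\sR^{\NY\times\NW}$ with $\|S\|_{\mathrm F}=1$, and let $a=1/(4\mu\chi)$. For $k\geq1$ and each of the $d^k$ strings with $\#(\eta)=k+1$ and $\eta_0=0$, define
\begin{equation}\label{eq:line}
v_\eta=a\,S\,\phi_\eta\,q^{-k}.
\end{equation}
This is a scheduled delay line of the form~\eqref{eq:SS} with $k$ states. Indeed, if $S=s_1s_2^\top$, take $qx_1=a\phi_{\eta_k}s_2^\top w$, $qx_{j+1}=\phi_{\eta_{k-j}}x_j$, and $y=e+s_1x_k$. The model
\[
\Theta+Hv_\eta=v_\eta+\Theta(I+Jv_\eta)
\]
is the series connection of this line and $\Theta$. As the output matrix of the line is constant, the connection is of the form~\eqref{eq:SS} whenever $\Theta$ is, with $k$ more states.

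\begin{thm}\label{thm:trap}
Given \ref{ass:p}-\ref{ass:w} and a structure with $m$ parameters, let $\vartheta$ be any regular point for which $\Theta=\Theta(\vartheta)$ is stable and $\|\Theta\|_2<R$. Put
\[
\beta=a\,(m+2)\,d^{-k/2}.
\]
For at least half of the strings in~\eqref{eq:line}, there is a $v\in\Mod_k$ with $\|v\|_1\leq a$ and $\|v-v_\eta\|_1\leq\beta$ such that $\vartheta$ is an acceptable local minimizer for the system $\Theta_0=\Theta+Hv$, and
\begin{subequations}\label{eq:gap}
\begin{align}
V(\Theta;\Theta_0)-\Tr(\Se)&\geq\lmin(a^2-\beta^2),\label{eq:gap1}\\
V(\Theta+Hv_\eta;\Theta_0)-\Tr(\Se)&\leq2\lmax\beta^2.\label{eq:gap2}
\end{align}
\end{subequations}
The same holds with ``stationary point'' in place of ``local minimizer'' and with $\beta=a\,(2m+2)^{1/2}d^{-k/2}$. \hfill$\square$
\end{thm}
\begin{proof}
By the constant rank theorem, there are $C^2$ coordinates $(\xi,\xi')$ near $\vartheta$, with $\dim\xi\leq m$, in which the structure is a function $\psi(\xi)$ of $\xi$ alone and the derivatives $\partial_i\psi$ are linearly independent.

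Let $\mathcal L$ be the span of the filters~\eqref{eq:line}. On $\mathcal L$, the norms $\|\cdot\|_1$ and $\|\cdot\|_2$ coincide, and the $v_\eta/a$ form an orthonormal basis. Let $\mathcal L_0$ consist of the $v\in\mathcal L$ with
\begin{equation}\label{eq:osc}
\langle v,\Theta\rangle_\Sigma=\langle v,\Gamma\partial_i\psi\rangle_\Sigma=\langle v,\Gamma\partial_i\partial_j\psi\rangle_\Sigma=0
\end{equation}
for all $i\leq j$, where the derivatives are taken at $\vartheta$. The codimension of $\mathcal L_0$ in $\mathcal L$ is at most $M=(m+1)(m+2)/2$. So the squared distances of the $d^k$ filters $v_\eta$ to $\mathcal L_0$ add up to at most $a^2M$, and at least half of them are at most $2a^2Md^{-k}\leq\beta^2$. For such an $\eta$, let $v$ be the orthogonal projection of $v_\eta$ on $\mathcal L_0$. Then $a^2-\beta^2\leq\|v\|_2^2\leq a^2$.

For $\Theta_0=\Theta+Hv$, \eqref{eq:FG} gives $F=v$ and $G=I+Jv$, which proves~\eqref{eq:gap1}. The filter $v$ has only lag $k$. If $X$ is strictly causal, then $XJv$ has only lags above $k$, and so
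\begin{equation}\label{eq:lag}
\langle v,XJv\rangle_\Sigma=0 .
\end{equation}
Hence~\eqref{eq:der1} becomes $DV[\Delta]=-2\langle v,\Gamma\Delta\rangle_\Sigma$. By~\eqref{eq:osc}, the gradient of $V\circ\psi$ vanishes and its Hessian has the entries $D^2V[\partial_i\psi,\partial_j\psi]$. By~\eqref{eq:der2}, \eqref{eq:lag}, Lemma~\ref{lem:young}, and $\mu a=1/(4\chi)$,
\begin{align*}
D^2V[\Delta,\Delta]&=2\|P+PJv\|_\Sigma^2+4\langle v,PJP\rangle_\Sigma\\
&\geq\big[2\lmin(1-\mu a)^2-4\lmax\mu a\big]\|P\|_2^2\\
&\geq\tfrac18\lmin\|\Gamma\Delta\|_2^2 .
\end{align*}
The Hessian is therefore positive definite, and $\vartheta$ is a local minimizer. It is acceptable, since $\Theta_0=v+\Theta G$, so that~\eqref{eq:osc} and~\eqref{eq:lag} give $\|\Theta_0\|_\Sigma^2=\|v\|_\Sigma^2+\|\Theta G\|_\Sigma^2$.

The model $\Theta+Hv_\eta$ has the noise filter $H\cdot(I+v_\eta J)$. Its error filter~\eqref{eq:FG} is thus $(I+v_\eta J)^{-1}(v-v_\eta)$, whose $\|\cdot\|_2$ norm is at most $\beta/(1-\mu a)\leq4\beta/3$. This proves~\eqref{eq:gap2}.

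For a stationary point, drop the second derivatives from~\eqref{eq:osc}, so that $M=m+1$.
\end{proof}

The minimum in Theorem~\ref{thm:trap} is nondegenerate in $\xi$. Hence it persists for an open set of data-generating systems. Taking $\vartheta$ close to $\vartheta_0$ gives the lower bound:

\begin{thm}\label{thm:lower}
Given \ref{ass:p}-\ref{ass:w}, let $k=\min\{n,r\}$. If a structure with $m$ parameters is $\gamma$-reliable for $\Sys(n,r,\kappa)$, then
\begin{equation}\label{eq:low1}
m+2\geq d^{k/2}/(8\gamma).
\end{equation}
If it is strongly $\gamma$-reliable, then
\begin{equation}\label{eq:low2}
m+1\geq d^{k}/(128\gamma^2).
\end{equation}
\end{thm}
\begin{proof}
We have $v_\eta\in\Sys(n,r,\kappa)$, as $\|v_\eta\|_1=a\leq1$ and $\|\Gamma(v_\eta)-I\|_1\leq a/(1-\mu a)\leq1$. With the corresponding $\beta$ of Theorem~\ref{thm:trap}, each of the two bounds reads $\beta\geq a/(8\gamma)$. Suppose that $\beta<a/(8\gamma)$. Choose a regular $\vartheta$ so close to $\vartheta_0$ that $\Theta=\Theta(\vartheta)$ is stable, $\|\Theta\|_2<R$, and $\|\Theta\|_1\leq\beta/2$. The system $\Theta_0=v+\Theta(I+Jv)$ of Theorem~\ref{thm:trap} satisfies
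\[
\delta=\|\Theta_0-v_\eta\|_1\leq\beta+(1+\mu a)\|\Theta\|_1\leq2\beta<\frac{a}{4\gamma}.
\]
In particular, $\delta\leq1/\gamma$. However, $\|\Theta-\Theta_0\|_2\geq a-3\beta>a/2>\gamma\delta$, which contradicts~\eqref{eq:reliable}.
\end{proof}

\subsection{Stationary points of the full MAX model}

For the upper bounds, we fix
\begin{equation}\label{eq:R}
R=2\kappa\sqrt{n\chi}.
\end{equation}
We write $\alpha\lesssim\alpha'$ if $\alpha\leq c\,(n\kappa)^{c'}\alpha'$, where $c'$ is an absolute constant and $c$ depends only on $\NP$, $\NU$, $\NY$, $\mu$, and $\Sigma$. In particular, such bounds involve neither $r$ nor the dimension of $\Mod_n$.

In the lemmas below, $\Theta_1\in\Sys(n,r,\kappa)$, $\Theta_0\in\Mod$, and $\Theta\in\Mod_n$ satisfy
\begin{equation}\label{eq:standing}
\begin{gathered}
\delta=\|\Theta_0-\Theta_1\|_1\leq\big[2\mu^2(\sqrt{\NY}+\kappa)\big]^{-1},\\
\|\Theta\|_2\leq R,\qquad V(\Theta;\Theta_0)\leq V(0;\Theta_0).
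\end{gathered}
\end{equation}
Denote by $V_0$ and $V_1$ the restrictions of $V(\cdot\,;\Theta_0)$ and $V(\cdot\,;\Theta_1)$ to $\Mod_n$. Their gradients and Hessians are taken at $\Theta$, w.r.t. the Euclidean inner product $\langle\cdot,\cdot\rangle$. First, acceptable models are automatically stable:

\begin{lem}\label{lem:stable}
If~\eqref{eq:standing} holds, then $\|H\|_1$, $\|\Gamma\|_1$, $\|\nabla V_0\|_2$, and $\|\nabla^2V_0\|_\op$ are all $\lesssim1$, and $\|\nabla V_0-\nabla V_1\|_2\lesssim\delta$. \hfill$\square$
\end{lem}
\begin{proof}
See Appendix.
\end{proof}

Next, we need a descent direction to replace $\Theta_1-\Theta$, which would be used for a convex loss. To find it, we realize all of $\Mod_n$ on one state space. Let $\sX$ consist of the vectors $x=(x_\eta)$ with $x_\eta\in\sR^\NY$ and $1\leq\#(\eta)\leq n$. Put
\[
\sC(t)x=\sum_i\phi_i(t)x_i,\qquad(\sA(t)x)_\eta=\sum_i\phi_i(t)x_{\eta i},
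\]
with $x_{\eta i}=0$ if $\#(\eta)=n$. Any product of $n$ matrices $\sA(t)$ is zero, and
\begin{equation}\label{eq:contr}
\expct\{\sA^\top(t)\sA(t)\}\preceq I .
\end{equation}
Identify $\Theta\in\Mod_n$ with the gain matrix $[\Theta]$ whose block $(\eta,i)$ is $\theta_{\eta i}$. This identification is bijective and preserves the inner product. By unrolling the recursion, $\Theta w=\sC x$ for $qx=\sA x+[\Theta](\phi\otimes w)$.

Now let the data be generated by $\Theta_1$, and let $\varepsilon$ be the prediction error of $\Theta$ for these data. With $\zeta=[\,u^\top~\varepsilon^\top]^\top$ and $\rho=\phi\otimes\zeta$, the stationary states of system and predictor satisfy
\begin{equation}\label{eq:states}
qx=\sA x+[\Theta_1](\phi\otimes w),\qquad q\hat x=\sA\hat x+[\Theta]\rho ,
\end{equation}
and $\varepsilon=e+\sC\tilde x$ with $\tilde x=x-\hat x$. The signal $\zeta(t)$ is affine in $p(t)$, with square integrable coefficients that are independent of $p(t)$. So $\rho$, $x$, and $\hat x$ are square integrable. Define $\Xi\in\Mod_n$ by
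\begin{equation}\label{eq:Xi}
[\Xi]=\expct\{\tilde x(1)\rho^\top(0)\}.
\end{equation}

\begin{lem}\label{lem:Xi}
If~\eqref{eq:standing} holds, then
\begin{enumerate}[label=\roman*)]
\item $\|\Xi\|_2^2\lesssim-\langle\nabla V_1,\Xi\rangle$;
\item $\|\Theta-\Theta_1\|_2\lesssim\|\Xi\|_2$;
\item $\langle\Theta,\Xi\rangle\leq0$ if $\|\Theta\|_2=R$. \hfill$\square$
\end{enumerate}
\end{lem}
\begin{proof}
Let $\Theta'$ be $\Theta$ or $\Theta_1$, and let $\Gamma'=\Gamma(\Theta')$. Put $\sA'=\sA-[\Theta'](\phi\otimes J\sC)$ and
\[
O'_k=\sC(k)\sA'(k-1)\cdots\sA'(1),\qquad k\geq1 .
\]
Write $O_k$ for the case $\Theta'=\Theta$. For $\Delta\in\Mod_n$, the signal $f=\Gamma'\Delta\zeta$ solves $f=\Delta\zeta-\Theta'Jf$. Hence it is realized by
\begin{equation}\label{eq:closed}
qz=\sA'z+[\Delta]\rho,\qquad f=\sC z .
\end{equation}
Similarly, for a fixed $x\in\sX$, consider the one-column filter $X=\sum_\eta x_\eta\phi_\eta q^{-\#(\eta)}$, for which $\|X\|_2=\|x\|$. The lag-$k$ coefficient of $\Gamma'X$ at time $k$ is $O'_kx$. Define
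\[
Q'=\sum_{k\geq1}\expct\{O_k^\top O'_k\},
\]
and write $Q$ for the case $\Theta'=\Theta$. Then $x^\top Qx=\|\Gamma X\|_2^2$. By Lemmas~\ref{lem:young} and~\ref{lem:stable}, $\|\Gamma'X\|_2\lesssim\|x\|$ and $\|x\|=\|H\Gamma X\|_2\lesssim\|\Gamma X\|_2$. With the Cauchy-Schwarz inequality, this gives
\begin{equation}\label{eq:Q}
\|Q'\|_\op\lesssim1,\qquad\|x\|^2\lesssim x^\top Qx .
\end{equation}

By~\eqref{eq:states}, $\varepsilon(k)$ equals $O_k\tilde x(1)$ plus a linear combination of $w(1),\ldots,w(k)$ with $p$-dependent coefficients. The latter is uncorrelated with $O'_k[\Delta]\rho(0)$. Moreover, $(O_k,O'_k)$ is independent of $(\tilde x(1),\rho(0))$. Expanding~\eqref{eq:closed}, which converges in mean square as $\|\Gamma'X\|_1<\infty$ for all $x$, and using stationarity, we get
\begin{align}
\expct\{\varepsilon^\top\Gamma'\Delta\zeta\}&=\sum_{k\geq1}\expct\{\varepsilon^\top(k)O'_k[\Delta]\rho(0)\}\nonumber\\
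&=\Tr\big([\Xi]^\top Q'[\Delta]\big).\label{eq:key}
\end{align}

i) The innovation $e$ is uncorrelated with every strictly causal filtering of $w$. So~\eqref{eq:der1} reads $DV_1[\Delta]=-2\expct\{\varepsilon^\top\Gamma\Delta\zeta\}$. For $\Delta=\Xi$, \eqref{eq:key} gives $-\langle\nabla V_1,\Xi\rangle=2\Tr([\Xi]^\top Q[\Xi])$, and~\eqref{eq:Q} applies.

ii) From $\varepsilon+\Theta\zeta=e+\Theta_1w$ and $\zeta-w=J(\varepsilon-e)$, it follows that $\varepsilon-e=\Gamma(\Theta_1)\,(\Theta_1-\Theta)\zeta$. Hence~\eqref{eq:key} with $\Theta'=\Theta_1$ gives
\[
\expct\|\varepsilon-e\|^2=\expct\{\varepsilon^\top(\varepsilon-e)\}\lesssim\|\Xi\|_2\|\Theta-\Theta_1\|_2 .
\]
On the other hand, $\varepsilon-e=\tilde Fw$ with $H\tilde F=\Theta_1-\Theta$, so $\|\Theta-\Theta_1\|_2^2\lesssim\expct\|\varepsilon-e\|^2$.

iii) Let $b=[\Theta]\rho(0)$, so that $\hat x(1)-b=\sA(0)\hat x(0)$. As $\hat x(0)$ is independent of $p(0)$, \eqref{eq:contr} and stationarity give $\expct\|\hat x(1)-b\|^2\leq\expct\|\hat x(1)\|^2$. That is, $\expct\{b^\top\hat x(1)\}\geq\frac12\expct\|b\|^2$. Therefore,
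\[
\langle\Theta,\Xi\rangle=\expct\{b^\top\tilde x(1)\}\leq\big(\expct\|b\|^2\,\expct\|x\|^2\big)^{1/2}-\tfrac12\expct\|b\|^2 .
\]
The two terms of $\rho=\phi\otimes w+\phi\otimes J(\varepsilon-e)$ are uncorrelated, so $\expct\|b\|^2\geq\lmin R^2=4n\lmax\kappa^2$. By~\eqref{eq:contr} and~\eqref{eq:states}, $x$ is a sum of $n$ uncorrelated terms, each with second moment at most $\lmax\kappa^2$. Hence $\expct\|b\|^2\geq4\,\expct\|x\|^2$, and the claim follows.
\end{proof}

Let $\nu\geq0$ be a multiplier, with $\nu=0$ unless $\|\Theta\|_2=R$, and let $Z=\nabla V_0+2\nu\Theta$. By iii), $\langle Z,\Xi\rangle\leq\langle\nabla V_0,\Xi\rangle$. Then i) and Lemma~\ref{lem:stable} give
\begin{equation}\label{eq:master}
\|\Xi\|_2^2\lesssim|\langle Z,\Xi\rangle|+\delta\|\Xi\|_2 .
\end{equation}
This yields a quantitative counterpart of the uniqueness statement in~\cite{Cox2016}:

\begin{thm}\label{thm:full}
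Given \ref{ass:p}-\ref{ass:w}, the structure $\Mod_n$ with radius~\eqref{eq:R} is strongly $\gamma$-reliable for $\Sys(n,r,\kappa)$, for some $\gamma\lesssim1$. It has $m\lesssim d^n$ parameters. \hfill$\square$
\end{thm}
\begin{proof}
Take $\gamma$ so large that $\delta\leq1/\gamma$ implies the first line of~\eqref{eq:standing}. At an acceptable stationary point, $Z=0$ for some multiplier. Hence $\|\Xi\|_2\lesssim\delta$ by~\eqref{eq:master}, and $\|\Theta-\Theta_0\|_2\lesssim\delta$ by Lemma~\ref{lem:Xi}.ii).
\end{proof}

\subsection{Local minima of the factorized MAX model}

Let $\ell=\lceil(n+1)/2\rceil$. Split each string of more than $\ell$ characters as $\pi\omega$ with $\#(\pi)=\ell$, and collect these sub-Markov parameters in the Hankel block
\[
\hank(\Theta)=(\theta_{\pi\omega})_{\pi,\omega},\qquad1\leq\#(\omega)\leq n+1-\ell .
\]
Each of them occurs exactly once. By~\eqref{eq:subMarkov}, $\rank\hank(\Theta_1)\leq r$ for $\Theta_1\in\Sys(n,r,\kappa)$.

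In the \emph{factorized structure of width $s$}, the short parameters $\theta_\eta$ with $\#(\eta)\leq\ell$ are free, and
\begin{equation}\label{eq:fact}
\hank(\Theta)=UW^\top ,
\end{equation}
where $U$ and $W$ are free matrices with $s$ columns. The radius is~\eqref{eq:R}. The number of parameters is
\[
\NY\NW\sum_{j=2}^{\ell}d^j+s\Big(\NY d^\ell+\NW\!\!\sum_{j=1}^{n+1-\ell}\!\!d^j\Big)\lesssim s\,d^{n/2}.
\]
The feasible models form a compact set on which~\eqref{eq:loss} is lower semicontinuous, so an acceptable minimizer exists.

The direction $\Xi$ is useful here because it is compatible with the rank constraint:

\begin{lem}\label{lem:range}
If~\eqref{eq:standing} holds, then
\[
\range\hank(\Xi)\subseteq\range\hank(\Theta)+\range\hank(\Theta_1).
\]
\end{lem}
\begin{proof}
Let $\mathcal U$ be the right-hand side. Let $\sX_{\mathcal U}$ be the subspace of those $x\in\sX$ for which $(x_{\pi\omega})_{\#(\pi)=\ell}\in\mathcal U$ for every string $\omega$ with $0\leq\#(\omega)\leq n-\ell$. It is invariant under every $\sA(t)$. For $\Delta\in\Mod_n$, the columns of $[\Delta]$ lie in $\sX_{\mathcal U}$ if and only if $\range\hank(\Delta)\subseteq\mathcal U$. By~\eqref{eq:states}, both $x$ and $\hat x$ take values in $\sX_{\mathcal U}$. Hence the columns of~\eqref{eq:Xi} lie in $\sX_{\mathcal U}$.
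\end{proof}

The next lemma adapts the argument of~\cite[Thm.~1]{Ha2018} to the norm constraint. The $s$-th singular value of $\hank(\Theta)$ is denoted by $\sigma_s$, with $\sigma_s=0$ if the rank is below $s$.

\begin{lem}\label{lem:second}
Let $\Theta$ satisfy~\eqref{eq:standing} and correspond to a local minimizer of the factorized structure. Then there is a multiplier $\nu$ such that the short parameters of $Z=\nabla V_0+2\nu\Theta$ vanish, and
\[
U^\top\hank(Z)=0,\qquad\|\hank(Z)\|_\op\lesssim\sigma_s ,
\]
with a constant that does not depend on $s$. \hfill$\square$
\end{lem}
\begin{proof}
Put $\nu=-\langle\nabla V_0,\Theta\rangle/(2R^2)$ if $\|\Theta\|_2=R$, and $\nu=0$ otherwise. Then $\nu$ and $Z$ depend only on $\Theta$, and $|\nu|\lesssim1$ by Lemma~\ref{lem:stable}. If $\Theta$ locally minimizes $V_0$ on the intersection of the ball with a linear subspace, then $\nu\geq0$ and $Z$ is orthogonal to that subspace. When $U$ or $W$ is held fixed, the structure is a linear map, which is open onto its range. So the short parameters of $Z$ vanish, and
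\begin{equation}\label{eq:first}
U^\top\hank(Z)=0,\qquad\hank(Z)W=0 .
\end{equation}

Suppose that $\rank\hank(\Theta)<s$. Then one of the factors has a nontrivial kernel, say $Uh=0$ with $h\neq0$. For any vector $b$ and small $\tau\neq0$, replacing $W$ by $W+\tau bh^\top$ leaves $\Theta$ unchanged and gives another local minimizer. Applying~\eqref{eq:first} to it gives $\hank(Z)b=0$. Hence $Z=0$. The case $Wh=0$ is symmetric.

Now suppose that the rank is $s$ and $Z\neq0$. Let $f,g$ be the $s$-th left and right singular vectors of $\hank(\Theta)$. Let $f',g'$ be leading singular vectors of $\hank(Z)$, with signs such that $f'^\top\hank(Z)g'=-\|\hank(Z)\|_\op$. By~\eqref{eq:first}, $f'\perp\range U$ and $g'\perp\range W$. Rotate the columns of $U$ by an angle $\tau$ in the plane of $f,f'$, and those of $W$ in the plane of $g,g'$. This replaces the term $\sigma_sfg^\top$ of $\hank(\Theta)$ by
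\[
\sigma_s(f\cos\tau+f'\sin\tau)(g\cos\tau+g'\sin\tau)^\top
\]
and preserves $\|\Theta\|_2$. At $\tau=0$, the velocity has squared norm $2\sigma_s^2$ and the acceleration is $2\sigma_s(f'g'^\top-fg^\top)$. The second derivative of $V_0+\nu\|\cdot\|_2^2$ along this feasible curve is nonnegative. Thus
\[
0\leq2\sigma_s^2\big(\|\nabla^2V_0\|_\op+2\nu\big)-2\sigma_s\|\hank(Z)\|_\op ,
\]
and Lemma~\ref{lem:stable} completes the proof.
\end{proof}

Combining these lemmas gives the main upper bound:

\begin{thm}\label{thm:fact}
Given \ref{ass:p}-\ref{ass:w}, there is a $\gamma\lesssim1$ such that the factorized structure of any width $s\geq\gamma r$ is $\gamma$-reliable for $\Sys(n,r,\kappa)$. For $s=\lceil\gamma r\rceil$, it has $m\lesssim r\,d^{n/2}$ parameters. \hfill$\square$
\end{thm}
\begin{proof}
Take $\gamma\geq2$ so large that $\delta\leq1/\gamma$ implies the first line of~\eqref{eq:standing}, and consider an acceptable local minimizer. Let $\Pi$ be the orthogonal projector on $(\range U)^\perp$. By Lemma~\ref{lem:range}, $\Pi\hank(\Xi)$ has rank at most $r$. Hence Lemma~\ref{lem:second} gives
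\[
|\langle Z,\Xi\rangle|=\big|\Tr\big(\hank(Z)^\top\Pi\hank(\Xi)\big)\big|\lesssim\sigma_s\sqrt r\,\|\Xi\|_2 .
\]
Since $\rank\hank(\Theta_1)\leq r$, the Eckart-Young theorem and Lemma~\ref{lem:Xi}.ii) give
\[
\sigma_s\sqrt{s-r}\leq\|\Theta-\Theta_1\|_2\lesssim\|\Xi\|_2 .
\]
Substituting both estimates in~\eqref{eq:master}, we find
\[
\|\Xi\|_2^2\leq L\sqrt{\frac{r}{s-r}}\,\|\Xi\|_2^2+L\,\delta\,\|\Xi\|_2 ,
\]
where $L\lesssim1$ does not depend on $r$, $s$, or $\gamma$. If $s\geq(1+4L^2)r$, then $\|\Xi\|_2\leq2L\delta$. By Lemma~\ref{lem:Xi}.ii), $\|\Theta-\Theta_0\|_2\lesssim\delta$. It remains to take $\gamma$ larger than $1+4L^2$ and than the factor in this last bound.
\end{proof}

Theorems~\ref{thm:lower}, \ref{thm:full}, and~\ref{thm:fact} determine both exponents:

\begin{cor}
Given \ref{ass:p}-\ref{ass:w}, fix $\kappa\geq1$ and let $\gamma=n^c$, with $c$ a sufficiently large constant. As $n\to\infty$, the least number of parameters of a $\gamma$-reliable structure for $\Sys(n,n,\kappa)$ is $d^{\,n/2+O(\log n)}$. For a strongly $\gamma$-reliable structure, it is $d^{\,n+O(\log n)}$. \hfill$\square$
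\end{cor}

\section{Examples}\label{sec:example}

First, consider direct PEM on~\eqref{eq:SS} with $\hat n$ states and free matrices, so that $m=d\,\hat n(\hat n+\NU+2\NY)$. By~\eqref{eq:low1}, reliability for $\Sys(n,n,\kappa)$ with a polynomial $\gamma$ requires $\hat n\geq d^{\,n/4-O(\log n)}$. No polynomial overestimate of the state dimension suffices. To be concrete, take $\NU=\NY=1$, $\NP=2$, $\Sigma=I$, and $\hat n=k=30$. Then $m=2970$ and $\beta<2.1\cdot10^{-4}a$. Apply Theorem~\ref{thm:trap} at a regular point close enough to the origin. The resulting system is within $0.021\%$ of a delay line $v_\eta$, which belongs to the model set. Nevertheless, the excess loss $V-\Tr(\Se)$ at the local minimum is more than $10^7$ times that of $v_\eta$.

Second, consider a fixed system~\eqref{eq:SS} whose impulse response $\Theta_0$ is stable and has a tail beyond lag $n$ with $\|\cdot\|_1$ norm $O(\varrho^n)$, where $0<\varrho<1$. For large $n$, its truncation lies in $\Sys(n,\NX,\kappa)$ with a fixed $\kappa$, and $\delta=O(\varrho^n)\leq1/\gamma$. Put $\alpha=\log d/\log(1/\varrho)$. By Theorem~\ref{thm:fact}, $\epsilon^{-\alpha/2+o(1)}$ parameters suffice to bring every acceptable local minimizer within $\epsilon$ of $\Theta_0$, as $\epsilon\to0$. The full LPV-MAX model of the same order has $\epsilon^{-\alpha+o(1)}$ parameters. Each sub-Markov parameter can be read from the short parameters or from~\eqref{eq:fact}, so the Ho-Kalman step of~\cite{Cox2016} can be applied unchanged.

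\section{Conclusions}\label{sec:conclusion}

In this paper, the size of a model structure has been related to the false minima of its asymptotic prediction error loss, for i.i.d. input and scheduling signals. For truncated $n$-state systems, and in the sense of Definition~\ref{dfn:reliable}, the $d^n$ parameters of the LPV-MAX model are needed to exclude false stationary points, while $d^{n/2}$ are necessary and sufficient to exclude false local minima. Both counts hold up to polynomial factors, which have not been optimized. The lower bound uses an undermodelling that is exponentially small for structures of polynomial size, but it makes no claim for $\delta=0$. Nor does it address the size of the basins of attraction, or methods that do not minimize a prediction error, such as covariance realization~\cite{Mejari2019}. For $r<n$, a gap remains between the exponents $r/2$ and $n/2$. The case of finite data is also left open.

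\appendix[Proof of Lemma~\ref{lem:stable}]

As $\Theta\in\Mod_n$, we have $\|\Theta\|_1\leq\sqrt nR$, so $\|H\|_1\lesssim1$. Next,
\[
H(\Theta_0)=H(\Theta_1)\big[I+\Gamma(\Theta_1)\,(\Theta_0-\Theta_1)J\big].
\]
By~\eqref{eq:standing} and Lemma~\ref{lem:young}, the second term in the brackets has $\|\cdot\|_1$ norm at most $1/(2\mu)$. The Neumann series then gives $\|\Gamma(\Theta_0)\|_1\lesssim1$. Acceptability means $\|F\|_\Sigma\leq\|\Theta_0\|_\Sigma$, so $\|F\|_2\lesssim1$. From~\eqref{eq:FG}, $\Gamma=(I+FJ)\,\Gamma(\Theta_0)$ as formal series. Hence $\|\Gamma\|_2\lesssim1$.

To pass from $\|\Gamma\|_2$ to $\|\Gamma\|_1$, let $\Gamma^{[T]}$ be $\Gamma$ truncated at lag $T\geq n$, and write $\Gamma^{[T]}H=I+Y$. Since $\Gamma H=I$, the filter $Y$ has only lags above $T$. Since $H$ has order $n$, only the coefficients $\Gamma_i$ with $T-n<i\leq T$ contribute to $Y$. Therefore,
\[
\|Y\|_1\leq\mu\|\Theta\|_1\sum_{T-n<i\leq T}|\Gamma_i| .
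\]
Let $N=1+\lceil4\mu^4n\|\Theta\|_1^2\|\Gamma\|_2^2\rceil\lesssim1$. For $T=n,2n,\ldots,Nn$, the ranges of summation are disjoint. So for one of these $T$, the sum is at most $\sqrt{n/N}\,\|\Gamma\|_2$, and then $\mu\|Y\|_1\leq1/2$. Thus $\Gamma=\sum_{j\geq0}(-Y)^j\,\Gamma^{[T]}$ satisfies
\[
\|\Gamma\|_1\leq2\|\Gamma^{[T]}\|_1\leq2\sqrt{Nn+1}\,\|\Gamma\|_2\lesssim1 .
\]

It follows that $\|F\|_1\lesssim1$ and $\|G\|_1\lesssim1$. By Lemma~\ref{lem:young}, $\|P\|_2$ and $\|PG\|_2$ are $\lesssim\|\Delta\|_2$, and
\[
|\langle F,PJPG\rangle_\Sigma|\leq\lmax\mu\|F\|_1\|P\|_2\|PG\|_2 .
\]
Hence~\eqref{eq:der} gives the bounds on $\nabla V_0$ and $\nabla^2V_0$. Finally, replacing $\Theta_0$ by $\Theta_1$ changes $F$ and $G$ by at most $\mu\|\Gamma\|_1\delta$ in $\|\cdot\|_1$ and leaves $P$ unchanged. So~\eqref{eq:der1} gives $\|\nabla V_0-\nabla V_1\|_2\lesssim\delta$.

\end{document}
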